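# About the recovery of conditional margins from conditional copulas with "boxes"

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pointwise conditional copulas carry no information about conditional margins. We show that the opposite is true of conditional copulas given subsets ("boxes") of the covariate space. When the covariates have a known atomless law, these copulas determine the whole joint distribution, up to one increasing transformation per explained variable. Apart from locally perfect dependence, the only obstruction is an explicit form of local independence, and we describe all the laws that share given box copulas. No smoothness or parametric assumption is needed. For the usual copula families, unions of two cubes are enough, whereas single rectangles are not. As a consequence, the effect of the covariates on the margins can be consistently estimated from within-box ranks alone.

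**MSC:** 62H05, 62G05, 14H50.

## 1 Introduction

A copula model with covariates has two layers: the effect of the covariates on each explained variable, and their effect on the dependence between these variables. Let $\mathbf X=(\mathbf X_I,\mathbf X_J)$ be a random vector, with $I=\{1,\dots,p\}$, $p\ge2$, and $J=\{p+1,\dots,d\}$. We assume that the cdfs $F_1,\dots,F_p$ of $X_1,\dots,X_p$ are continuous, and we denote by $\mu$ the law of the covariates $\mathbf X_J$.

Conditional copulas were defined by Patton (2006) for the events $(\mathbf X_J=\mathbf z)$, and by Fermanian and Wegkamp (2012) for general events. Following Derumigny and Fermanian (2017), we call *box* any Borel set $A\subset\mathbb R^{d-p}$ with $\mu(A)>0$. The *box copula* $C^A$ is the copula of $\mathbf X_I$ given $\mathbf X_J\in A$:
$$
\mathbb P(\mathbf X_I\le \mathbf x\mid \mathbf X_J\in A)=C^A\big(\mathbb P(X_1\le x_1\mid \mathbf X_J\in A),\dots,\mathbb P(X_p\le x_p\mid \mathbf X_J\in A)\big).
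$$
The box $\mathbb R^{d-p}$ gives the ordinary copula $C_I$ of $\mathbf X_I$.

With pointwise conditioning, the two layers are exactly separated: any family of conditional copulas can be combined with any family of conditional margins. Derumigny and Fermanian (2017, Section 3.1) pointed out that this separation fails for boxes. They expressed $C^A$ as an integral that involves the conditional margins. They also showed that $C^A$ can vary with $A$ under the simplifying assumption, that is, when the pointwise conditional copulas are all equal. For their testing problem, this influence of the margins is a nuisance.

Here we ask how much of the margins it reveals. Increasing transformations of the coordinates of $\mathbf X_I$ change no box copula, so the most one can hope to recover is the law of $(\mathbf U,\mathbf X_J)$, where $\mathbf U:=(F_1(X_1),\dots,F_p(X_p))$.

*Question:* do $\mu$ and the map $A\mapsto C^A$ determine the law of $(\mathbf U,\mathbf X_J)$?

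A negative answer seems likely at first. Each box could be measured on its own unknown scale without changing its copula, so the data contain no direct comparison between the levels of $X_1$ in two boxes.

**Example 1.** Let $p=2$ and $d=3$.

a. If $X_2$ is independent of $(X_1,X_3)$, every $C^A$ is the independence copula, whatever the law of $(X_1,X_3)$. The answer is negative.

b. Let $X_k=X_3+\varepsilon_k$, $k=1,2$, where $X_3,\varepsilon_1,\varepsilon_2$ are independent standard Gaussian variables (Derumigny and Fermanian, 2017, Remark 1). The pointwise conditional copulas are the same as in case a. Yet Corollary 6 shows that no other law of $(\mathbf U,X_3)$ with the same $\mu$, Gaussian or not, has the same box copulas.

The literature on box copulas has gone in other directions. Derumigny and Fermanian (2017) recover the pointwise conditional copulas, but not the margins, by shrinking the boxes. Derumigny and Fermanian (2020) prove the weak convergence of empirical box copulas. Derumigny, Fermanian and Min (2020) test their equality through Kendall's tau, and Derumigny (2025) measures departures from the simplifying assumption. Jaworski, Jelito and Pitera (2022) characterize the independence of two variables through their correlations given rectangles, but there the conditioning bears on the variables themselves. To our knowledge, the inverse problem above has not been considered.

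Our proof reduces the question to the study of functions of two variables that are polynomial along two families of lines. In degree one, this is the classical theory of doubly ruled surfaces (Hilbert and Cohn-Vossen, 1952). We borrow from it, and from the theory of separately polynomial functions (Carroll, 1961), the idea of interpolating on a grid. The dimension count that follows is also a classical device. We further use the link between two-sample ranks and P–P curves, which goes back to Lehmann (1953).

Section 2 answers the question and describes the exceptions. Section 3 shows which smaller families of boxes suffice. Section 4 deals with estimation from ranks. Notations are listed in Appendix A, and the main theorem is proved in Appendix B.

## 2 Identification from all boxes

Let $\mathcal M$ be the set of laws of vectors $(\mathbf U,\mathbf X_J)$ such that every $U_k$ is uniform on $[0,1]$ and $\mathbf X_J\sim\mu$. For $P,\tilde P\in\mathcal M$, we write $P\sim\tilde P$ when $C_P^A=C_{\tilde P}^A$ for every box $A$. The vector $\mathbf U$ without its $k$-th coordinate is $\mathbf U_{-k}$. The *P–P curve* of two continuous cdfs $G,G'$ is the set $\{(G(y),G'(y)):y\in[-\infty,\infty]\}$.

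We will use two standard facts.

- **(F1)** Among laws with continuous margins, weak convergence implies uniform convergence of the copulas.
- **(F2)** The laws of the coordinatewise ranks of i.i.d. samples of all sizes determine the copula. The laws of the pooled ranks of two independent univariate samples, of all sizes, determine the P–P curve.

Fact (F1) follows from Sklar's identity and the Lipschitz property of copulas. Fact (F2) holds because empirical copulas and empirical P–P curves are functions of the ranks, and they converge almost surely by the Glivenko–Cantelli theorem.

### 2.1 Changes that no box can detect

Let $P\in\mathcal M$, $k\in I$, and let $K\subset(0,1)$ be a nonempty open interval. We say that $(k,K)$ is a *free interval* of $P$ if
$$
\text{given } U_k\in K,\quad \mathbf U_{-k}\ \text{ is independent of }\ (U_k,\mathbf X_J).
$$
The law $\lambda$ of $\mathbf U_{-k}$ given $U_k\in K$ is then called the law attached to $(k,K)$. A free interval is *tilted* if, given $U_k\in K$, the variables $U_k$ and $\mathbf X_J$ are not independent.

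Given $U_k\in K$, the law of $((U_k,\mathbf X_J),\mathbf U_{-k})$ is a product $\kappa\otimes\lambda$. Here $\kappa$ couples the uniform law on $K$ with the law of $\mathbf X_J$ given $U_k\in K$.

**Lemma 2.** *Let $(k,K)$ be a free interval of $P$. Define $P'$ by replacing $\kappa$ with another coupling of the same two laws, and by leaving $P$ unchanged on $\{U_k\notin K\}$. Then $P'\in\mathcal M$ and $P'\sim P$.*

*Proof:* The laws of $U_k$ and of $(\mathbf U_{-k},\mathbf X_J)$ are unchanged, so $P'\in\mathcal M$. Condition on $\mathbf X_J\in A$. The marginal cdfs under $P$ and $P'$ agree, except possibly the $k$-th one inside $K$. Apply these cdfs to the coordinates of $\mathbf U$. On $\{U_k\notin K\}$, we obtain the same measure under both laws. On $\{U_k\in K\}$, the $k$-th transformed coordinate is, under both laws, uniform on the same interval and independent of $\mathbf U_{-k}\sim\lambda$. $\Box$

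**Lemma 3.** *If $(k,K)$ is free and tilted, and $(l,K')$ is free with $l\ne k$, then $P(U_k\in K,\,U_l\in K')=0$.*

*Proof:* Set $c:=P(U_l\in K'\mid U_k\in K)$. For Borel sets $B\subset K$ and $A$, compute $P(U_k\in B,U_l\in K',\mathbf X_J\in A)$ by using each free interval in turn. This gives
$$
c\,P(U_k\in B,\mathbf X_J\in A)=P(U_k\in B\mid U_l\in K')\,P(U_l\in K',\mathbf X_J\in A).
$$
If $c>0$, this factorization shows that $(k,K)$ is not tilted. $\Box$

Two overlapping free intervals of the same coordinate have the same attached law. Hence every free interval lies in a maximal one, and the maximal free intervals of a coordinate are disjoint and at most countable. A free interval that contains a tilted one is tilted.

To *erase* a free interval $(k,K)$ means to replace $U_k$, on the event $\{U_k\in K\}$, by a uniform variable on $K$ that is independent of everything else. Let $P^\circ$ be the law obtained by erasing all the tilted maximal free intervals of $P$. A law without tilted free intervals will be called *reduced*.

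**Proposition 4.** *The law $P^\circ$ is reduced and $P^\circ\sim P$. Every erased interval is free for $P^\circ$.*

*Proof:* By Lemma 3, the events $\{U_k\in K\}$ associated with the erased intervals are almost surely disjoint. Erasing one interval changes none of these events, and it does not change $\mathbf U$ on the others. All these intervals therefore remain free, and Lemma 2 can be applied to them one after another. The resulting laws tend to $P^\circ$ in total variation. By (F1), $P^\circ\sim P$.

Let $\mathbf U^\circ$ be the modified vector. Suppose that $(k,K')$ is a tilted maximal free interval of $P^\circ$, with attached law $\lambda'$. By maximality, $K'$ contains every erased interval of coordinate $k$ that it meets, and such an interval has attached law $\lambda'$. In particular, $\{U_k^\circ\in K'\}=\{U_k\in K'\}$. By Lemma 3 applied to $P^\circ$, no other coordinate has been modified on this event.

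It follows that the conditional law of $\mathbf U_{-k}$ given $(U_k,\mathbf X_J)$ is $\lambda'$ on the whole event $\{U_k\in K'\}$. Indeed, this holds on the erased intervals, and $\mathbf U=\mathbf U^\circ$ on the rest of the event. So $K'$ lies in a maximal free interval $K''$ of $P$. Either $K''$ was erased, or it was not tilted and $U_k$ was left unchanged there. In both cases $U_k^\circ$ is independent of $\mathbf X_J$ given $U^\circ_k\in K''$, and thus also given $U_k^\circ\in K'$. This is a contradiction. $\Box$

### 2.2 The identification theorem

Perfect dependence is a second source of non-identification. If $X_1=\dots=X_p$, all the box copulas equal the upper Fréchet bound, whatever the effect of $\mathbf X_J$, and there is no free interval. We exclude the local form of this situation. Call a subset of the plane *monotone* if it is totally ordered for the componentwise order, possibly after changing the sign of one coordinate.

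*Assumption (N):* for $k\neq l$, there is no open rectangle in which the law of $(U_k,U_l)$ has positive mass, all of it carried by a monotone set.

This assumption concerns $C_I$ only. It holds as soon as each bivariate margin of $C_I$ has a density or has full support.

**Theorem 5.** *Assume that $\mu$ has no atom and that $P\in\mathcal M$ satisfies (N).*

*(i) For every $\tilde P\in\mathcal M$, we have $\tilde P\sim P$ if and only if $\tilde P^\circ=P^\circ$.*

*(ii) $P$ is the only element of $\mathcal M$ with its box copulas if and only if $P$ has no free interval.*

The proof is given in Appendix B. Nothing is assumed about the competitor $\tilde P$. Part (i) says that the changes of Lemma 2 account for all the ambiguity.

The absence of free intervals is easy to check. Say that a copula $C$ has a *flat interval* $(k,K)$ if, for $\mathbf V\sim C$, $V_k$ and $\mathbf V_{-k}$ are independent given $V_k\in K$. A free interval of $P$ is flat for $C_I$, which gives the following result.

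**Corollary 6.** *If $\mu$ has no atom, and if $C_I$ satisfies (N) and has no flat interval, then the box copulas determine the law of $(\mathbf U,\mathbf X_J)$.*

If a copula has a real-analytic density $c$ on $(0,1)^p$, a flat interval forces $\partial_kc\equiv0$, so that one coordinate is independent of the others. Apart from that case, the Gaussian, Student, Gumbel, Frank and positively dependent Clayton copulas have no flat interval.

**Remark 7.** Here is why the margins leave a trace, for $p=2$. Reweight the covariates by $1+tg(\mathbf X_J)$, where $g$ is bounded and centered. The copula $C_t$ of the reweighted law is a limit of box copulas. Its margins are $x+ta_k(x)$, where
$$
a_k(x)=\mathbb E[g(\mathbf X_J)\mathbf 1(U_k\le x)]
$$
is the quantity we are looking for.

The function $\varphi(t,u):=\int_0^1C_t(u,v)\,dv$ is known. Along the line $u=x+ta_1(x)$, it is the probability that two independent reweighted draws satisfy $U_1\le x$ and $U_2\le U_2'$. It is therefore quadratic in $t$ along this line. When $\varphi$ is smooth, $b=a_1(x)$ solves
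$$
(\partial_t+b\,\partial_u)^3\varphi(0,x)=0 .
$$
This equation may be trivial or have several roots. The work in Appendix B is to show that, outside the exceptions above, two different families of lines cannot fit all rank probabilities simultaneously.

## 3 Identification from fewer boxes

### 3.1 The link with two-population mixtures

Let $H_0,H_1$ be laws on $\mathbb R^p$ with continuous margins, and set $H_\pi:=(1-\pi)H_0+\pi H_1$. The *standardized pair* is the pair of images of $H_0$ and $H_1$ when each coordinate is transformed by the corresponding marginal cdf of $H_{1/2}$. It determines the copulas of $H_0$ and $H_1$ and, for every $k$, the P–P curve of their $k$-th margins.

**Corollary 8.** *Assume that the copulas of $H_0$ and $H_1$ have densities and no flat interval. Let $\tilde H_0,\tilde H_1$ be any laws with continuous margins. If $H_\pi$ and $\tilde H_\pi$ have the same copula for infinitely many $\pi\in[0,1]$, then the two standardized pairs are equal.*

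*Proof:* The probability of a given rank configuration in an $n$-sample from $H_\pi$ is a polynomial in $\pi$, and likewise for $\tilde H_\pi$. These polynomials agree at infinitely many points. By (F2), the copulas agree for every $\pi$.

Let $\mathbf X_J$ be uniform on $[0,1]$. Draw $\mathbf X_I$ from $H_0$ if $\mathbf X_J\le1/2$, and from $H_1$ otherwise. This defines $P\in\mathcal M$, and $\tilde P$ is defined in the same way. Conditioning on a box produces a mixture with the same weight in both models, so $P\sim\tilde P$.

A bivariate law with continuous margins and an absolutely continuous copula gives no mass to monotone sets. Hence $P$ satisfies (N). A free interval of $P$ would have positive mass under $H_0$ or $H_1$, and would give a flat interval of the corresponding copula. By Theorem 5(ii), $P=\tilde P$. $\Box$

### 3.2 Unions of two cubes

Denote by $P_{\mathbf z}$ the law of $\mathbf U$ given $\mathbf X_J=\mathbf z$, and by $F_{k,\mathbf z}$ its $k$-th marginal cdf.

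**Theorem 9.** *Assume that $\mu$ has a density. Let $P,\tilde P\in\mathcal M$ be such that, for $\mu$-almost every $\mathbf z$, the laws $P_{\mathbf z}$ and $\tilde P_{\mathbf z}$ have continuous margins, and the copula of $P_{\mathbf z}$ has a density and no flat interval. If $C_P^A=C_{\tilde P}^A$ for every box $A$ that is a union of two cubes, then $P=\tilde P$.*

*Proof:* Let $f_J$ be the density of $\mu$, and set $B(\mathbf z,r):=\mathbf z+[-r,r]^{d-p}$. Apply the Lebesgue differentiation theorem with a countable convergence-determining class of test functions. We obtain a set $Z$ of full $\mu$-measure on which the assumptions hold and on which, as $r\to0$,

- $\mu(B(\mathbf z,r))/(2r)^{d-p}$ tends to $f_J(\mathbf z)\in(0,\infty)$;
- the laws of $\mathbf U$ given $\mathbf X_J\in B(\mathbf z,r)$, under $P$ and $\tilde P$, tend weakly to $P_{\mathbf z}$ and $\tilde P_{\mathbf z}$.

Take $\mathbf z\ne\mathbf z'$ in $Z$ and $\pi\in(0,1)$. For a suitable $c>0$, the laws given $\mathbf X_J\in B(\mathbf z,r)\cup B(\mathbf z',cr)$ tend to $(1-\pi)P_{\mathbf z}+\pi P_{\mathbf z'}$ and to $(1-\pi)\tilde P_{\mathbf z}+\pi\tilde P_{\mathbf z'}$. By (F1), these two mixtures have the same copula. By Corollary 8, $P_{\mathbf z}$ and $\tilde P_{\mathbf z}$ have the same copula, and the P–P curve of $(F_{k,\mathbf z},F_{k,\mathbf z'})$ is that of $(\tilde F_{k,\mathbf z},\tilde F_{k,\mathbf z'})$.

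For $s\in(0,1)$, the smallest ordinate of this curve above $s$ is
$$
F_{k,\mathbf z'}\big(F^-_{k,\mathbf z}(s)\big)=\tilde F_{k,\mathbf z'}\big(\tilde F^-_{k,\mathbf z}(s)\big),
$$
where $F^-$ is the generalized inverse of $F$. Integrate with respect to $\mu(d\mathbf z')$. Since $U_k$ is uniform under both laws, we get $F^-_{k,\mathbf z}(s)=\tilde F^-_{k,\mathbf z}(s)$. Thus $P_{\mathbf z}=\tilde P_{\mathbf z}$ for every $\mathbf z\in Z$. $\Box$

**Example 10.** Let $p=2$ and $d=3$. Let $\boldsymbol\varepsilon$ be a Gaussian vector with correlation $1/2$, independent of $X_3$. Set
$$
\mathbf X_I=\boldsymbol\varepsilon+(X_3,X_3),\qquad \tilde{\mathbf X}_I=\boldsymbol\varepsilon-(X_3,X_3).
$$
The associated laws $P$ and $\tilde P$ differ, since the covariate acts in opposite directions. They satisfy (N) and have no free interval. If the law of $X_3$ given $X_3\in A$ is symmetric about some point, the conditional laws of $\mathbf X_I$ and $\tilde{\mathbf X}_I$ are translates of each other, and $C_P^A=C_{\tilde P}^A$.

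When $X_3$ is uniform on $[-1,1]$, this applies to every interval. Hence single rectangles are not enough in Theorem 9. When $X_3$ is uniform on $\{-1,1\}$, it applies to every box. Hence the assumption on $\mu$ cannot be dropped in Theorem 5.

## 4 Estimation from within-box ranks

Let $(A_m)_{m\ge1}$ be a sequence of boxes that is dense for the pseudo-distance $\mu(A\triangle A')$. One can take the finite unions of rational rectangles that have positive probability. Let $m_n\to\infty$.

For every $m\le m_n$, an i.i.d. $n$-sample is drawn from the law of $\mathbf X_I$ given $\mathbf X_J\in A_m$. Only its ranks are kept, and the covariates are not recorded. Each sample may thus have been measured on its own unknown scales. Let $\hat C_{n,m}$ be its empirical copula, and choose
$$
\hat P_n\in\arg\min_{Q\in\mathcal M}\ \sum_{m\le m_n}2^{-m}\,\|C_Q^{A_m}-\hat C_{n,m}\|_\infty .
$$

**Proposition 11.** *Assume that $\mu$ has no atom, and that $P$ satisfies (N) and has no free interval. Then the minimum is attained, and $\hat P_n\to P$ weakly, almost surely.*

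*Proof:* The set $\mathcal M$ is tight and closed, hence weakly compact. All its elements have the margin $\mu$, and $\mathbf 1_A$ is a limit in $L^1(\mu)$ of bounded continuous functions. Therefore the law of $\mathbf U$ given $\mathbf X_J\in A$ depends continuously on $Q\in\mathcal M$. By (F1), so does $C_Q^A$, and the minimum is attained.

The criterion at $Q=P$ tends to zero almost surely, by the consistency of empirical copulas and dominated convergence. Every limit point $Q$ of $(\hat P_n)$ then satisfies $C_Q^{A_m}=C_P^{A_m}$ for all $m$. By density and (F1), $Q\sim P$. Theorem 5(ii) gives $Q=P$. $\Box$

## 5 Conclusion

Taken together, the box copulas contain both layers of a conditional copula model. Under (N) and for atomless covariates, they determine the law of $(\mathbf U,\mathbf X_J)$ up to explicit changes inside free intervals. In particular, a model that specifies the copula on every box has, outside these exceptions, also specified the conditional margins on the scale of $\mathbf U$.

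Three questions are left open. We have not described the laws that share their box copulas when (N) fails, nor when the covariates have atoms. Moreover, Proposition 11 gives no rate of convergence. The equation of Remark 7 may be a starting point for practical estimators.

## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $\mu$, $\mathbf U$ | law of $\mathbf X_J$, vector $(F_k(X_k))_{k\in I}$ |
| $\mathcal M$ | possible laws of $(\mathbf U,\mathbf X_J)$ |
| $C_P^A$ | copula of $\mathbf U$ given $\mathbf X_J\in A$, under $P$ |
| $P\sim\tilde P$ | equality of all box copulas |
| $P^\circ$ | $P$ with its tilted maximal free intervals erased |
| $Q_t$, $C_t$ | a segment of laws (defined below) and its copulas |
| $F_{k,t}(x)=x+ta_k(x)$ | $k$-th marginal cdf of $Q_t$ |

## Appendix B. Proof of Theorem 5

### B.1 Preliminaries

A *segment* is a family of laws $Q_t=(1+th)Q_0$, $|t|<1$, on $[0,1]^p$, where $Q_0$ has uniform margins, $|h|\le1/2$ and $\int h\,dQ_0=0$. The marginal cdfs of $Q_t$ are
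$$
F_{k,t}(x)=x+ta_k(x),\qquad a_k(x):=\int_{\{u_k\le x\}}h\,dQ_0 .
$$
The function $a_k$ is $1/2$-Lipschitz and vanishes at $0$ and $1$. Thus $F_{k,t}$ is an increasing homeomorphism of $[0,1]$.

The theorem rests on the next proposition, which is proved in Subsection B.3.

**Proposition 12.** *Let $(Q_t)$ and $(\tilde Q_t)$ be two segments that have the same copula $C_t$ for every $t$, and assume that $Q_0$ satisfies (N). Let $K$ be a connected component of $\{a_k\ne\tilde a_k\}$ on which $a_k$ is not affine. Then there is a law $\lambda$ such that*
$$
Q_t(U_k\in B,\ \mathbf U_{-k}\in B')=Q_t(U_k\in B)\,\lambda(B')
$$
*for all $|t|<1$ and all Borel sets $B\subset K$ and $B'\subset[0,1]^{p-1}$.*

Its main tool is the following lemma, proved in Subsection B.4.

**Lemma 13.** *Let $a,\tilde a:[x_0,x_1]\to\mathbb R$ be $1/2$-Lipschitz functions that are equal at $x_0$ and $x_1$ and nowhere else. Set*
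$$
\Omega:=\{(t,u):|t|<1,\ x_0+ta(x_0)<u<x_1+ta(x_1)\}.
$$
*Let $\varphi:\Omega\to\mathbb R$ be continuous. Assume that, for every $x\in(x_0,x_1)$, both $t\mapsto\varphi(t,x+ta(x))$ and $t\mapsto\varphi(t,x+t\tilde a(x))$ are polynomials of degree at most $n$. Then $\varphi$ is a polynomial in $(t,u)$ of total degree at most $n$.*

Let $\mathcal G$ be the set of Borel functions $g$ with $|g|\le1/2$ and $\int g\,d\mu=0$. Every $P\in\mathcal M$ and $g\in\mathcal G$ define a segment
$$
Q_t^g:=\mathbb E_P\big[(1+tg(\mathbf X_J))\mathbf 1(\mathbf U\in\cdot)\big],\qquad\text{with}\quad a_k^g(x)=\mathbb E_P[g(\mathbf X_J)\mathbf 1(U_k\le x)].
$$

**Lemma 14.** *If $\mu$ has no atom and $P\sim\tilde P$, then $Q_t^g$ and $\tilde Q_t^g$ have the same copula, for all $g\in\mathcal G$ and $|t|<1$.*

*Proof:* Set $w:=(1+tg)/2$, which takes values in $[0,1]$. Take a refining sequence of finite partitions that generates the Borel sets. Since $\mu$ has no atom, there is a set $A_n$ such that $\mu(A_n\cap B)=\int_Bw\,d\mu$ for every cell $B$ of the $n$-th partition.

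Then $\int_{A_n}f\,d\mu\to\int fw\,d\mu$ for every bounded Borel $f$, because $f$ is a limit in $L^1(\mu)$ of functions that are constant on the cells. So the laws of $\mathbf U$ given $\mathbf X_J\in A_n$ tend to $Q_t^g$ under $P$, and to $\tilde Q_t^g$ under $\tilde P$. Conclude with (F1). $\Box$

### B.2 Proof of Theorem 5

We first show that two reduced laws $P\sim\tilde P$ that satisfy (N) are equal.

Suppose that $a_k^g\ne\tilde a_k^g$ for some $k$ and some $g\in\mathcal G$. Let $K$ be a component of the set where they differ. The two functions agree at the endpoints of $K$, so they are not both affine on $K$. By symmetry, assume that $a_k^g$ is not. Choose an open interval $K'$, with closure in $K$, on which $a_k^g$ is still not affine.

Let $g'\in\mathcal G$, and set $g_\epsilon:=(1-\epsilon)g+\epsilon g'\in\mathcal G$. For small $\epsilon\ge0$, the interval $K'$ lies in a component of $\{a_k^{g_\epsilon}\ne\tilde a_k^{g_\epsilon}\}$, and $a_k^{g_\epsilon}$ is not affine on $K'$. By Lemma 14 and Proposition 12,
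$$
\mathbb E_P\big[w(\mathbf X_J)\mathbf 1(U_k\in B,\mathbf U_{-k}\in B')\big]=\lambda(B')\,\mathbb E_P\big[w(\mathbf X_J)\mathbf 1(U_k\in B)\big]\tag{1}
$$
for $B\subset K'$ and $w=1+tg_\epsilon$. Taking $t=0$ shows that $\lambda$ is the law of $\mathbf U_{-k}$ given $U_k\in K'$. It therefore depends neither on $g'$ nor on $\epsilon$.

By linearity, (1) holds for $w=1$, $w=g$ and $w=g'$, and hence for every bounded Borel $w$. This means that $(k,K')$ is free. It is tilted, since otherwise $a_k^g$ would be affine on $K'$. This contradicts the fact that $P$ is reduced.

Consequently, $Q_t^g$ and $\tilde Q_t^g$ have the same margins and the same copula. They are equal for all $g$ and $t$, which gives $P=\tilde P$.

(i). By Proposition 4, $\tilde P\sim P$ is equivalent to $\tilde P^\circ\sim P^\circ$. In that case $P^\circ$ and $\tilde P^\circ$ are reduced, and they satisfy (N) because they have the same copula $C_I$ as $P$. They are thus equal. The converse is clear.

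(ii). If $P$ has no free interval and $\tilde P\sim P$, then $\tilde P^\circ=P^\circ=P$. An erased interval of $\tilde P$ would be free for $P$. So there is none, and $\tilde P=P$.

Conversely, let $(k,K)$ be free. The law of $\mathbf X_J$ given $U_k\in K$ has no atom, so it has several couplings with the uniform law on $K$. Lemma 2 then provides another law with the same box copulas. $\Box$

### B.3 Proof of Proposition 12

Write $K=(x_0,x_1)$, $a=a_k$ and $\tilde a=\tilde a_k$. For $x\in K$, let $\nu^-_{t,x}$ and $\nu^+_{t,x}$ be the laws of $\mathbf U_{-k}$ under $Q_t$, given $x_0<U_k\le x$ and given $x<U_k<x_1$ respectively. They have continuous margins. It is enough to prove that $\nu^-_{t,x}$ does not depend on $(t,x)$.

*Step 1: the two-sample ranks have a constant law.* Let $n=i+j$. Let $\mathcal E$ be a set of $n$-tuples of points of $[0,1]^{p-1}$ that is defined through their coordinatewise ranks. Draw $\mathbf V^1,\dots,\mathbf V^n$ independently from $C_t$. For $(t,u)\in\Omega$, let $\varphi(t,u)$ be the probability that
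$$
V_k^1,\dots,V_k^i\in(F_{k,t}(x_0),u],\qquad V_k^{i+1},\dots,V_k^n\in(u,F_{k,t}(x_1)),\qquad(\mathbf V^1_{-k},\dots,\mathbf V^n_{-k})\in\mathcal E .
$$

The maps $F_{l,t}$ preserve ranks. Hence $\varphi(t,x+ta(x))$ is the $Q_t^{\otimes n}$-probability of an event that does not depend on $t$. It is a polynomial in $t$ of degree at most $n$. The same holds for $\varphi(t,x+t\tilde a(x))$, because $\tilde F_{k,t}$ and $F_{k,t}$ agree at $x_0$ and $x_1$. The function $\varphi$ is $n$-Lipschitz in $u$ and continuous along the lines $u=x+ta(x)$, so it is continuous. By Lemma 13, it is a polynomial of total degree at most $n$.

Consider the non-proportional affine functions $\ell_-(t,u):=u-F_{k,t}(x_0)$ and $\ell_+(t,u):=F_{k,t}(x_1)-u$. We have $0\le\varphi\le\ell_-^i\ell_+^j$ on $\Omega$. Expand $\varphi$ in powers of $\ell_-$, with coefficients that are polynomials in $t$, and let $\ell_-\downarrow0$. This shows that $\ell_-^i$ divides $\varphi$. Similarly, $\ell_+^j$ divides $\varphi$. By comparing degrees, $\varphi/(\ell_-^i\ell_+^j)$ is constant.

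At $u=F_{k,t}(x)$, this ratio is the probability of $\mathcal E$ for $i$ draws from $\nu^-_{t,x}$ and $j$ draws from $\nu^+_{t,x}$. By (F2), the following objects do not depend on $(t,x)$:

- the copula of $\nu^-_{t,x}$;
- for every $l\ne k$, the P–P curve $\mathcal R$ of the laws of $U_l$ under $\nu^-_{t,x}$ and $\nu^+_{t,x}$.

Fix $l\neq k$. It remains to prove that the law of $U_l$ under $\nu^-_{t,x}$ does not depend on $(t,x)$. Note that $\mathcal R$ is a continuous curve from $(0,0)$ to $(1,1)$, totally ordered for the componentwise order.

*Step 2: a change of variables.* Set $c:=(a(x_1)-a(x_0))/(x_1-x_0)$ and $\tau:=t/(1+ct)$. The parameter $\tau$ ranges over an open interval that contains $0$, and
$$
Q_t(\cdot\mid U_k\in K)=\big(1+\tau(h-c)\big)\,Q_0(\cdot\mid U_k\in K).
$$
Let $G$ be the cdf of $U_l$ under $Q_0(\cdot\mid U_k\in K)$, and set
$$
Y_1:=\frac{U_k-x_0}{x_1-x_0},\qquad Y_2:=G(U_l).
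$$
Under $Q_t(\cdot\mid U_k\in K)$, the cdf of $(Y_1,Y_2)$ has the form $D(s,w)+\tau\dot D(s,w)$, with margins $s+\tau\alpha(s)$ and $w+\tau\beta(w)$. Here $D$ is a copula, and $\dot D$, $\alpha$, $\beta$ are continuous. The functions $\alpha$ and $\beta$ vanish at $0$ and $1$. Since $a$ is not affine on $K$, $\alpha$ is not identically zero.

For every $\tau$ and every $s\in(0,1)$, the curve $\mathcal R$ is the range of
$$
w\mapsto\rho_\tau(s,w):=\left(\frac{D+\tau\dot D}{s+\tau\alpha(s)},\ \frac{w+\tau\beta(w)-D-\tau\dot D}{1-s-\tau\alpha(s)}\right),
$$
where $D$ and $\dot D$ are evaluated at $(s,w)$. The two coordinates of $\rho_\tau$ satisfy
$$
w+\tau\beta(w)=(s+\tau\alpha(s))\,\rho_{\tau,1}+(1-s-\tau\alpha(s))\,\rho_{\tau,2}.\tag{2}
$$
For $r=(r_1,r_2)\in\mathcal R$, set $\gamma_r(s):=sr_1+(1-s)r_2$. By (2) with $\tau=0$, we have $\rho_0(s,w)=r$ if and only if $w=\gamma_r(s)$.

*Step 3: at most one coordinate of $\rho_\tau$ moves with $\tau$.* Fix $s$ with $\alpha(s)\ne0$. Set $\kappa_1:=\alpha(s)/s$ and $\kappa_2:=-\alpha(s)/(1-s)$, so that $\delta:=\kappa_1-\kappa_2\ne0$. Then
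$$
\rho_{\tau,m}(s,w)=\rho_{0,m}(s,w)+\frac{\tau}{1+\kappa_m\tau}\,v_m(w),\qquad m=1,2,\tag{3}
$$
for continuous functions $v_1,v_2$ that vanish at $w=0$. We claim that $v_1v_2\equiv0$.

Suppose that $v_1(w)v_2(w)\ne0$. Eliminating $\tau$ from (3) shows that the arc $\tau\mapsto\rho_\tau(s,w)$ lies on the hyperbola
$$
\Big(r_1-\rho_{0,1}-\frac{v_1}{\delta}\Big)\Big(r_2-\rho_{0,2}+\frac{v_2}{\delta}\Big)=-\frac{v_1v_2}{\delta^2}.\tag{4}
$$
Both coordinates are strictly monotone along this arc, and the arc is contained in the totally ordered set $\mathcal R$. Therefore $\mathcal R$ coincides with the arc near $\rho_0(s,w)$.

For $w'$ close to $w$, the hyperbolas (4) associated with $w$ and $w'$ thus share an arc. They are equal, and so are their right-hand sides. The continuous function $v_1v_2$ is then locally constant wherever it is nonzero. Since it vanishes at $w=0$, it vanishes everywhere.

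*Step 4: the points where $\mathcal R$ can turn.* Let $\mathcal R^*$ be the set of points of $\mathcal R$ that are not interior to a horizontal or vertical line segment contained in $\mathcal R$. Let $O$ be a component of $\{\alpha\ne0\}$.

Take $r\in\mathcal R^*$, $s\in O$ and $w=\gamma_r(s)$. If exactly one of $v_1(w),v_2(w)$ were nonzero, (3) would contradict $r\in\mathcal R^*$. By Step 3 both vanish, so $\rho_\tau(s,w)=r$ for every $\tau$. Then (2) gives
$$
\beta(\gamma_r(s))=(r_1-r_2)\,\alpha(s),\qquad r\in\mathcal R^*,\ s\in O.\tag{5}
$$

If $r_1\ne r_2$, it follows by continuity that $\gamma_r(O)$ is a component of $\{\beta\ne0\}$, of length $|r_1-r_2|\,|O|$. A given component comes from at most two points $r$, since only two affine maps send $O$ onto it. Hence, for every $\epsilon>0$, only finitely many points of $\mathcal R^*$ satisfy $|r_1-r_2|\ge\epsilon$.

*Step 5: $\mathcal R$ is the diagonal.* Otherwise, choose $r\in\mathcal R$ that maximizes $|r_1-r_2|$, this maximum being positive. The point $r$ belongs to $\mathcal R^*$, and it is isolated in $\mathcal R^*$ by Step 4. So, near $r$, the curve is horizontal on one side of $r$ and vertical on the other.

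By the definition of $\rho_0$, in a small open rectangle around $(1/2,\gamma_r(1/2))$ we have
$$
D(s,w)=sr_1\quad\text{on one side of the line }w=\gamma_r(s),\qquad D(s,w)=w-(1-s)r_2\quad\text{on the other side}.
$$
These affine functions differ by $w-\gamma_r(s)$, and $\gamma_r'=r_1-r_2\ne0$. In this rectangle, the measure $\partial_s\partial_wD$ is therefore nonzero and carried by the line.

In terms of $(U_k,U_l)$, we have found an open rectangle of positive $Q_0$-mass in which $U_k$ is almost surely a monotone function of $U_l$. This contradicts (N).

Thus $\mathcal R$ is the diagonal, and $\mathcal R^*=\mathcal R$. Equation (5) with $r=(w,w)$ gives $\beta\equiv0$. Then (2) gives $\rho_\tau(s,w)=(w,w)$ for all $\tau$, $s$ and $w$. In other words, $U_l$ has the cdf $G$ under every $\nu^-_{t,x}$, as required. $\Box$

### B.4 Proof of Lemma 13

Identify the line $u=x+tb$ with the point $(x,b)$. Let $\mathcal L$ be the union of the graphs of $a$ and $\tilde a$ over $(x_0,x_1)$. Its closure $\bar{\mathcal L}$ is a Jordan curve.

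We use Bézout's theorem and the following classical properties of an irreducible complex projective plane curve $\Gamma$ of degree $m\ge2$ (Fischer, 2001, Chapters 2–5).

a. For every $e\in\Gamma$, all but finitely many lines through $e$ meet $\Gamma$ at $e$ with multiplicity less than $m$.

b. Only finitely many tangents at smooth points of $\Gamma$ pass through a given point.

c. Only finitely many lines are tangent to $\Gamma$ at two smooth points, or meet it at a smooth point with multiplicity at least three.

d. If $m=2$, the tangents to $\Gamma$ form a nondegenerate conic of the dual plane.

**Lemma 15.** *Let $f\in\mathbb C[t,u]$ be irreducible, and let $E\subset\mathbb C^2$ be finite. There exists $(x,b)\in\mathcal L$ such that $t\mapsto f(t,x+tb)$ has a simple root $t_*\in\mathbb C$ with $(t_*,x+t_*b)\notin E$.*

*Proof:* Call $(x,b)\in\mathbb R^2$ good if it has this property, and bad otherwise. Simple roots persist under perturbation, so the good lines form an open set. It is thus enough to find a good line in $\bar{\mathcal L}$. Suppose that there is none.

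Let $\Gamma$ be the projective closure of $\{f=0\}$, and let $m$ be its degree. Replace $E$ by $E\cap\Gamma$, and add to it the singular points of $\Gamma$ and its points at infinity. This set is still finite.

If $m=1$, the lines of $\bar{\mathcal L}$ other than $\Gamma$ form a connected set. Their intersection point with $\Gamma$ varies continuously and stays in $E$, so it is constant. Then $\bar{\mathcal L}$ lies in a straight line of the $(x,b)$-plane, which is impossible for a Jordan curve.

Let $m\ge2$ and $e\in E$. By Bézout's theorem and properties a and b, all but finitely many lines through $e$ meet $\Gamma$ transversally at a point outside $E$. Hence only finitely many bad lines meet $E$. Every other bad line is tangent to $\Gamma$ at all its intersection points with $\Gamma$.

If $m\ge3$, property c leaves finitely many bad lines in total, which is a contradiction. If $m=2$, all but finitely many points of $\bar{\mathcal L}$ lie on the conic of property d, and then all of them do, by continuity. This conic has infinitely many real points, so it is real. Since it contains a Jordan curve of the affine plane, it is an ellipse, equal to $\bar{\mathcal L}$. But the upper and lower halves of an ellipse are not graphs of Lipschitz functions. $\Box$

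We can now prove Lemma 13. Let $\mathcal V_n$ be the vector space of the functions that satisfy its assumptions. It contains the polynomials of total degree at most $n$, and $\mathcal V_n\mathcal V_{n'}\subset\mathcal V_{n+n'}$.

*Step 1: a bound on the dimension.* Every point of $\Omega$ lies on exactly one line $u=x+ta(x)$ and on exactly one line $u=\tilde x+t\tilde a(\tilde x)$. These two lines are distinct, because $a\ne\tilde a$ on $(x_0,x_1)$. The map $\chi:(t,u)\mapsto(x,\tilde x)$ is therefore continuous and injective. By invariance of domain, it is open. So $\Omega$ is covered by open *cells*, which $\chi$ maps bijectively onto products of two open intervals.

Suppose that $\varphi\in\mathcal V_n$ vanishes on an $(n+1)\times(n+1)$ grid of a cell. It then vanishes along $n+1$ lines of the first family. Each line of the second family that crosses the cell meets these lines at $n+1$ distinct points, so $\varphi$ vanishes on the whole cell. Any overlapping cell then contains a grid of zeros. Since $\Omega$ is connected, $\varphi\equiv0$.

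It follows that $\dim\mathcal V_n\le(n+1)^2$. It also follows that a nonzero element of the ring $\mathcal V:=\bigcup_n\mathcal V_n$ cannot vanish on a nonempty open set. By continuity, $\mathcal V$ has no zero divisors.

*Step 2: every $\varphi\in\mathcal V_n$ is rational.* The triples $(S_0,S_1,S_2)$ of real polynomials of degree at most $N$ form a space of dimension $3(N+1)(N+2)/2$. For large $N$, this exceeds $(N+2n+1)^2\ge\dim\mathcal V_{N+2n}$. Hence
$$
S_2\varphi^2+S_1\varphi+S_0=0
$$
for some nonzero triple. If $S_2=0$, then $S_1\neq0$ and $\varphi$ is rational. Otherwise, $\psi:=2S_2\varphi+S_1\in\mathcal V$ satisfies
$$
\psi^2=\Delta:=S_1^2-4S_0S_2 .
$$
We show that $\psi$ is a polynomial. This is clear if $\Delta=0$, so assume $\Delta\ne0$.

Suppose that $\Delta=f^e\Delta_1$ in $\mathbb C[t,u]$, where $f$ is irreducible, $e$ is odd, and $f$ does not divide $\Delta_1$. The set $E:=\{f=\Delta_1=0\}$ is finite. On the line given by Lemma 15, $\Delta$ has a root of odd order $e$. But the restriction of $\Delta$ to this line is the square of the polynomial $t\mapsto\psi(t,x+tb)$, which is a contradiction.

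Therefore $\Delta=T^2$ for some $T\in\mathbb C[t,u]$. Since $T^2=\psi^2\ge0$ on $\Omega$, the polynomial $T$ is real. Now $(\psi-T)(\psi+T)=0$ in $\mathcal V$, so $\psi=\pm T$. Hence $\varphi$ is rational.

*Step 3: $\varphi$ is a polynomial.* Write $S\varphi=R$ with coprime real polynomials $R$ and $S\neq0$. They are also coprime over $\mathbb C$. Suppose that $S$ has an irreducible complex factor $f$. Apply Lemma 15 with the finite set $E:=\{f=R=0\}$. Along the resulting line, $S\varphi=R$ is an identity between polynomials in $t$, so it holds at the complex number $t_*$. There $S$ vanishes and $R$ does not, which is impossible. Thus $S$ is constant.

*Step 4: the degree.* Suppose that $\varphi$ has total degree $m>n$, and let $\varphi_m$ be its homogeneous part of degree $m$. The coefficient of $t^m$ in $\varphi(t,x+tb)$ is $\varphi_m(1,b)$, and it vanishes for every $(x,b)\in\mathcal L$. At least one of $a$ and $\tilde a$ is not constant, so these slopes $b$ take infinitely many values. Hence $\varphi_m=0$, which is a contradiction. $\Box$
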